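\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\brend}{\hfill$\triangleleft$}
\allowdisplaybreaks

\title{Testing graph homogeneity with a single subgraph count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypothesis that a graphon is constant, with unknown value, can be tested consistently
by comparing the numbers of edges and four-cycles in a sampled graph with $n$ vertices.
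We ask whether one subgraph count can replace these two. No single limiting density
separates the hypothesis from the alternative. Nevertheless, for each $k\ge2$ the number
of matchings with $k$ edges yields an asymptotically similar test that is consistent
against every non-constant graphon that is regular or almost everywhere smaller than~$1$.
If each edge is deleted before counting with a probability $\varepsilon_n\to0$, where
$n\varepsilon_n\to\infty$, then the test is consistent against all non-constant graphons.
Up to isolated vertices, these matchings are the only examples: for every other fixed
graph, no test based on its count alone is consistent against all members of a simple
family of block models.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe a random graph $G_n$ on $n$ vertices, generated by an unknown
graphon $W$. We want to decide whether $W$ is constant, so that $G_n$ is an
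Erd\H{o}s-R\'enyi graph with some unspecified edge probability $p$. A test of this
homogeneity hypothesis is called omnibus if its power tends to $1$ for every
non-constant $W$. Fang and R\"ollin~\cite{FR}, Chatterjee, Dan and
Bhattacharya~\cite{CDB}, and Gr\"ubel~\cite{Gr} obtain omnibus tests from two subgraph
counts, those of edges and of four-cycles. Consistency comes from the quasirandomness
theorem of Chung, Graham and Wilson~\cite{CGW}. Further tests based on counts or on degrees
can be found in~\cite{BFJ,Gr,Oua}.

Our question is whether the number of counts can be reduced to one. On the level of the
law of large numbers this is impossible, because a graph $H$ has the same density in $W$
as in the constant graphon $t(H,W)^{1/e(H)}$. For the exact count the answer depends
on $H$. We show that, among graphs $H$ without isolated vertices, the count of $H$ supports
a test that is consistent against all non-constant $W<1$ \emph{if and only if $H$ is a
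matching with at least two edges}. The same equivalence holds for the class of all
non-constant graphons if a vanishing fraction of the edges, for example $(\log n)/n$, is
deleted at random before counting.

The idea is easiest to see for two disjoint edges. A graph with $m$ edges and $s$ paths of
length two contains $\binom m2-s$ pairs of disjoint edges. Changing $m$ by one moves the
typical value of this count by an amount of order $n^2$. Under the hypothesis, the
cancellation effect studied in~\cite{Gr} means that $m$ determines $s$ up to an error of
order only $n^{3/2}$. Hence an estimate of $m$ computed from the count is almost an
integer. We prove that this near-integrality is destroyed by the alternatives described
above, and the test rejects if the estimate is too far from the nearest integer.

The clustering of this count in Erd\H{o}s-R\'enyi graphs was discovered by Sah and
Sawhney \cite[Theorem~1.3]{SS}, who used it to disprove an anticoncentration conjecture.
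For regular alternatives we use the chi-square type fluctuations found by Bhattacharya,
Chatterjee and Janson~\cite{BCJ}. Our lower bound applies to arbitrary functions of the
count, and thus needs information on the scale of single integers. Its main input is the
joint local limit theorem for connected subgraph counts of Sah, Sawhney and
Zhu~\cite{SSZ}, who point out that their theorem opens a route to disconnected graphs.
As far as we know, the test, its consistency and the classification are new.

Section~\ref{sec:tools} contains notation and tools. In Section~\ref{sec:main} we state
the classification and analyze the matching test. Section~\ref{sec:family} gives the lower
bound for all other graphs, and the last section describes what remains open.

\section{Background and tools}\label{sec:tools}

We follow the notation of~\cite{Gr}; general references are \cite{JLR} and \cite{Lovasz}.
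Lemma~\ref{lem:alg} and Section~\ref{subsec:llt} are needed only for the lower bound.

\subsection{Graphs, graphons and tests}

We write $v(H)$, $e(H)$, $c(H)$ and $\aut(H)$ for the numbers of vertices, edges,
components and automorphisms of a graph $H$. The \emph{rank} $\rho(H):=v(H)-c(H)$ is the
number of edges in a spanning forest. It cannot increase when vertices are identified, or
when edges or vertices are deleted. The path on $j$ vertices is $P_j$, and
$M_k:=K_2+\dots+K_2$ is the matching with $k$ edges.

For a graph $G$ on $[n]$ let $A_H(G)$ be the number of injective homomorphisms $H\to G$,
and put
\[
  X_H(G):=\frac{A_H(G)}{\aut(H)},\qquad t(H,G):=\frac{A_H(G)}{(n)_{v(H)}},
\]
where $(n)_j=n(n-1)\cdots(n-j+1)$. Thus $X_H$ is the number of copies of $H$. Isolated
vertices only multiply $X_H$ by a function of $n$. We therefore assume throughout that
$H$ is non-empty and has no isolated vertices.

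A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Given independent
uniform variables $U_1,U_2,\dots$, the graph $G_n$ contains the edges $\{i,j\}\subset[n]$
independently, with probabilities $W(U_i,U_j)$. Then $t(H,G_n)$ converges almost surely to
the homomorphism density $t(H,W)$. For $W\equiv p$ we write $G_n\sim\ER(n,p)$. The
graphon is \emph{regular} if its degree function $d(x):=\int W(x,y)\,dy$ is constant.
Statements about graphons, such as $W<1$, are understood to hold almost everywhere.

Given $0\le\varepsilon_n<1$ with $\varepsilon_n\to0$, the \emph{thinned graph} $G_n^*$
arises by deleting the edges of $G_n$ independently with probability $\varepsilon_n$. It
is generated by the graphon $(1-\varepsilon_n)W$, and $t(H,G_n^*)\to t(H,W)$ in
probability. The choice $\varepsilon_n=0$ gives $G_n^*=G_n$.

A \emph{test based on} a statistic $V_n$ rejects with probability $\psi_n(V_n)$, where the
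$\psi_n:\bR\to[0,1]$ are arbitrary measurable functions. It has \emph{asymptotic level}
$\alpha$ if $\limsup_n E\psi_n(V_n)\le\alpha$ whenever $W\equiv p\in(0,1)$, and it is
\emph{asymptotically similar} if all these expectations tend to $\alpha$. It is
\emph{consistent} against $W$ if $E\psi_n(V_n)\to1$ under $W$.

\subsection{The algebra of graph functionals}

Let $1_e$ be the indicator of the edge $e$. For $p\in[0,1]$ and a loopless multigraph $S$
put
\[
   Z_S:=\sum_{\phi}\ \prod_{e\in E(S)}\bigl(1_{\phi(e)}-p\bigr),\qquad Z_\emptyset:=1,
\]
where $\phi$ runs through the injections $V(S)\to[n]$. If $S$ is simple and has no
isolated vertices then, under $\ER(n,p)$,
\begin{equation}\label{eq:var}
   EZ_S^2=\aut(S)\,(n)_{v(S)}\,(p(1-p))^{e(S)} .
\end{equation}
For connected $S$ and $p=p_n\to p_0\in(0,1)$ the variable $Z_S/(EZ_S^2)^{1/2}$ is
asymptotically standard normal; see \cite[Lemma~6.41 and Theorem~6.43]{JLR}. Multiplying
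out gives
\begin{align}
  A_H&=\sum_{S}p^{e(H)-e(S)}\,(n-v(S))_{v(H)-v(S)}\,Z_S,\label{eq:AZ}\\
  Z_H&=\sum_{S}(-p)^{e(H)-e(S)}\,(n-v(S))_{v(H)-v(S)}\,A_S,\label{eq:ZA}
\end{align}
where $S$ runs through the subsets of $E(H)$, regarded as graphs without isolated
vertices. Applied to $K_2$ and $P_3$, formula \eqref{eq:AZ} yields the cancellation behind
\cite[Theorem~1]{Gr}:
\begin{equation}\label{eq:cancel}
   t(P_3,G)-t(K_2,G)^2=\frac{Z_{P_3}(G)}{(n)_3}-\Bigl(\frac{Z_{K_2}(G)}{(n)_2}\Bigr)^2
   \qquad\text{for all $G$ and $p$.}
\end{equation}

Counts of disconnected graphs are polynomials in counts of connected graphs, a fact that
goes back to Whitney~\cite{Wh}. We need to control the sizes and signs of the terms.
Relatives of parts (a) and (b) below are \cite[Lemma~2.14]{SSZ} and
\cite[Theorem~15]{DR}, respectively.

\begin{lemma}\label{lem:alg}
Let $S$ be a non-empty graph without isolated vertices. Then $Z_S$ can be written as a
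linear combination of monomials $n^sZ_{F_1}\cdots Z_{F_b}$, with $s,b\ge0$ and connected
graphs $F_l$ on at least two vertices. The coefficients are polynomials in $p$ that do not
depend on $n$, and the following holds.

{\rm(a)} For each monomial there are vertex-disjoint subgraphs $S_1,\dots,S_b$ of $S$ with
\[
   \rho(S_l)\ge\rho(F_l)\quad(1\le l\le b),\qquad 2s+v(S_1)+\dots+v(S_b)\le v(S).
\]

{\rm(b)} For connected $F$ with $\rho(F)=\rho(S)$ let $\kappa(S,F)$ be the coefficient of
the monomial $Z_F$. It does not depend on $p$, it vanishes unless $e(F)=e(S)$, and
$(-1)^{c(S)-1}\kappa(S,F)\ge0$, with strict inequality for at least one $F$.

{\rm(c)} For $p=0$ the coefficients are integers, and only monomials with $s=0$ remain.
\end{lemma}

\begin{proof}
We use induction on $v(S)$. For connected $S$ we take the single monomial $Z_S$, so let
$S$ be disconnected. Call a partition $\pi$ of $V(S)$ \emph{proper} if no block contains
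two vertices of the same component. The quotient $S/\pi$ is then a loopless multigraph.
Let $\mu(\pi)=\prod_{B\in\pi}(-1)^{\#B-1}(\#B-1)!$ be the M\"obius function of the
partition lattice. For any $\phi:V(S)\to[n]$, the sum of $\mu(\pi)$ over the partitions
$\pi$ on whose blocks $\phi$ is constant equals $1$ if $\phi$ is injective, and $0$
otherwise. Summing over the maps $\phi$ that are injective on each component, we obtain
\begin{equation}\label{eq:mob}
   Z_S=\sum_{\pi\text{ proper}}\mu(\pi)\prod_{Q}\sum_{Q'}Z_{Q'} .
\end{equation}
Here $Q$ runs through the components of $S/\pi$, and $Q'$ through those quotients of $Q$,
including $Q$ itself, that do not identify two vertices of a component of $S$.

Fix $Q$ and $Q'$, and let $J$ be the union of the components of $S$ that form $Q$. The
vertices of $Q'$ are the blocks of a partition of $V(J)$. As $Q$ is connected,
\begin{equation}\label{eq:sizes}
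   v(Q')\le v(Q)\le\rho(J)+1\le\rho(S)+1<v(S).
\end{equation}
The graphs $J$ for different $Q$ are vertex-disjoint. For (a) it is thus enough to expand
$Z_{Q'}$ into monomials that satisfy (a) with $J$ in place of $S$.

Every power of $1_e-p$ is an affine function of $1_e-p$, with coefficients that are
polynomials in $p$. Hence $Z_{Q'}$ is a combination of terms $(n-v(S'))_i\,Z_{S'}$, where
$S'$ is obtained from $Q'$ by replacing each multiple edge by a single edge or by no edge,
and then removing the $i$ vertices that have become isolated. Two edges of $S$ that are
parallel in $Q'$ lie in different components of $S$. Each removed vertex is therefore a
block with at least two elements.

By \eqref{eq:sizes} the induction hypothesis applies to $S'$, the case $S'=\emptyset$
being trivial. Let $n^{s'}Z_{F_1}\cdots Z_{F_b}$ be a monomial of $Z_{S'}$, with subgraphs
$S'_1,\dots,S'_b$ as in (a). Let $S_l$ be the subgraph of $J$ induced by the union of the
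blocks that are vertices of $S'_l$. These subgraphs are disjoint, they satisfy
$\rho(S_l)\ge\rho(S'_l)\ge\rho(F_l)$, and they miss at least $2s'+2i$ vertices of $J$. The
resulting exponents of $n$ are at most $s'+i$, which proves (a). For $p=0$ each multiple
edge is simply replaced by a single edge, so $i=0$, and (c) follows.

By (a) for $S'$, a factor $Z_F$ can arise from $Z_{Q'}$ only if $v(F)\le v(Q')$. If
$\rho(F)=\rho(S)$ then \eqref{eq:sizes} forces $J=S$ and $Q'=Q=S/\pi$, with $\rho(S)+1$
blocks. The incidence graph between the components of $S$ and these blocks is connected and
has $v(S)+1$ nodes and $v(S)$ edges. So it is a tree, no two components meet the same two
blocks, and $S/\pi$ is a simple graph with $e(S)$ edges. Thus $\kappa(S,F)$ is the sum of
$\mu(\pi)$ over those of these partitions with $S/\pi\cong F$. All summands have the sign
$(-1)^{v(S)-\#\pi}=(-1)^{c(S)-1}$. One such partition is obtained by choosing a vertex in
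each component and merging the chosen vertices. This proves (b).
\end{proof}

\subsection{Local limits and contiguity}\label{subsec:llt}

Fix $r\ge1$ and let $\cC$ be the set of unlabeled connected graphs of rank $1,\dots,r$,
that is, with $2,\dots,r+1$ vertices. We order $\cC$ linearly, first by rank and then by
the number of edges, breaking ties arbitrarily. For $F\in\cC$ put
\[
   Y_F:=Z_F/\aut(F),\qquad \sigma_F^2:=(n)_{v(F)}(p(1-p))^{e(F)}/\aut(F),
\]
and let $X=(X_F)_{F\in\cC}$ and $Y=(Y_F)_{F\in\cC}$. A proper subset of $E(F)$ either has
smaller rank than $F$, or is a connected graph of the same rank with fewer edges. By
\eqref{eq:ZA} and Lemma~\ref{lem:alg} with $p=0$ we therefore have
\[
   Y_F=X_F-h_F(X),
\]
where the polynomial $h_F$ depends on $n$ and $p$ and involves only coordinates that
precede $F$. In this notation, Theorem~1.2 of Sah, Sawhney and Zhu~\cite{SSZ} gives, under
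$\ER(n,p)$,
\begin{equation}\label{eq:llt}
  \sup_{x\in\bZ^{\cC}}\Bigl|\,\bP(X=x)\prod_{F\in\cC}\sigma_F
     -\prod_{F\in\cC}\varphi\Bigl(\frac{x_F-h_F(x)}{\sigma_F}\Bigr)\Bigr|\ \to\ 0,
\end{equation}
uniformly for $p$ in compact subsets of $(0,1)$. Here $\varphi$ is the standard normal
density.

For sequences of random vectors we write $V_n\approx V_n'$ if the total variation distance
of their distributions tends to $0$. We write $V_n\bowtie V_n'$ if the distributions are
mutually contiguous: for measurable $0\le\psi_n\le1$, $E\psi_n(V_n)\to0$ if and only if
$E\psi_n(V_n')\to0$. The first relation implies the second. Both are transitive, and both
are preserved if the same measurable maps are applied on either side. We use two
elementary facts.

\begin{itemize}
\item[(F1)] Let $\xi$ be normal or uniform, and let $\phi_n,\phi$ be $C^1$ functions on an
open interval containing its support. If $\phi'>0$, and $\phi_n\to\phi$ and
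$\phi_n'\to\phi'$ locally uniformly, then $\phi_n(\xi)\approx\phi(\xi)$.
\item[(F2)] Let $\xi$ be standard normal and independent of a random vector $\omega$, and
let $\delta_n$ be a function of $\omega$. If $\delta_n=O_P(1)$ then
$(\omega,\xi+\delta_n)\bowtie(\omega,\xi)$. If $\delta_n=o_P(1)$ then
$(\omega,\xi+\delta_n)\approx(\omega,\xi)$.
\end{itemize}

For (F1) restrict $\xi$ to a compact interval, change variables and use Scheff\'e's lemma.
For (F2) note that the log-likelihood ratio is distributed as
$\delta_n\xi\pm\delta_n^2/2$ under the two laws.

\section{Main results}\label{sec:main}

The following theorem answers the question raised in the introduction.

\begin{theorem}\label{thm:class}
Let $H$ be a non-empty graph without isolated vertices, let $0<\alpha<1$, and suppose that
$\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $H=M_k$ for some $k\ge2$.
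\item[\rm(ii)] Some test based on $X_H(G_n)$ has asymptotic level $\alpha$ and is
consistent against every non-constant graphon $W$ with $W<1$.
\item[\rm(iii)] Some test based on $X_H(G_n^*)$ has asymptotic level $\alpha$ and is
consistent against every non-constant graphon.
\end{itemize}
\end{theorem}

That (i) implies (ii) and (iii) follows from Theorem~\ref{thm:test} below. The converse
implications follow from Theorem~\ref{thm:lower} in the next section.

To define the test, fix $k\ge2$. For a graph $G$ on $[n]$, $n\ge 2k$, let
\[
   \hat p:=t(M_k,G)^{1/k},\qquad \hat m:=\binom n2\hat p+\frac{k-1}{2}\,(1-\hat p).
\]
We regard $\hat m$ as an estimate of $e(G)$, with the second summand serving as a bias
correction. The test statistic is the standardized rounding error of this estimate,
\begin{equation}\label{eq:T}
   T(G):=\frac{\sqrt n\,\bigl(\lfloor\hat m+1/2\rfloor-\hat m\bigr)}
              {\sqrt2\,(k-1)(1-\hat p)},
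\end{equation}
with $T(G):=0$ if $\hat p=1$. It depends on $G$ only through $n$ and $X_{M_k}(G)$.

\begin{theorem}\label{thm:test}
Let $k\ge2$ and $\varepsilon_n\to0$, where $\varepsilon_n=0$ is allowed, and let
$z_{\alpha/2}$ be the upper $\alpha/2$-quantile of $N(0,1)$. Consider the test that
rejects if $|T(G_n^*)|>z_{\alpha/2}$.

{\rm(a)} If $W\equiv p\in(0,1)$ then $T(G_n^*)$ converges in distribution to $N(0,1)$. In
particular, the test is asymptotically similar at level $\alpha$.

{\rm(b)} Let $W$ be non-constant. If $W$ is regular, or $W<1$, or
$n\varepsilon_n\to\infty$, then $|T(G_n^*)|\to\infty$ in probability. In particular, the
test is consistent against $W$.
\end{theorem}

\begin{proof}
We begin with a deterministic expansion of $\hat m$. For a graph $G$ on $[n]$ write
\[
  m=e(G),\qquad u=t(K_2,G),\qquad w=t(P_3,G),\qquad \Psi=\frac wu-u .
\]
Sorting $k$-tuples of oriented edges by their pattern of coinciding endpoints gives
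$A_{K_2}^k=A_{M_k}+4\binom k2A_{P_3+M_{k-2}}+\cdots$, and similarly
$A_{P_3}A_{K_2}^{k-2}=A_{P_3+M_{k-2}}+\cdots$. The dots stand for fixed linear combinations
of counts of graphs with at most $2k-2$ vertices. Hence
\[
   A_{M_k}=A_{K_2}^k-2k(k-1)A_{K_2}^{k-2}A_{P_3}+\cdots .
\]
We divide by $(n)_{2k}$ and expand in powers of $1/n$, noting that
$(n)_2^k/(n)_{2k}=1+2k(k-1)/n+O(n^{-2})$. Uniformly in $G$,
\begin{equation}\label{eq:tMk}
   t(M_k,G)=u^k-\frac{2k(k-1)}{n}\,u^{k-2}(w-u^2)+\frac{\Pi}{n^2}+O(n^{-3}),
\end{equation}
where $\Pi$ is a polynomial, not depending on $n$, in finitely many densities $t(F,G)$.
Taking the $k$th root and using $\binom n2u=m$ we get, uniformly for $u$ bounded away
from $0$,
\begin{equation}\label{eq:mhat}
   \hat m-m=-(k-1)\,n\Psi+\Theta+O(n^{-1}),
\end{equation}
with
\[
  \Theta:=(k-1)\Psi-\frac{(k-1)^3\Psi^2}{u}+\frac{\Pi}{2ku^{k-1}}+\frac{k-1}{2}(1-u).
\]
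On $\{u>0\}$ this is a smooth function of finitely many densities.

\smallskip
(a) Let $\Pi(p)$ and $\Theta(p)$ be the values at the densities $p^{e(F)}$. We take
expectations in \eqref{eq:tMk} under $\ER(n,p)$. The left side gives $p^k$. The second term
on the right contributes $O(n^{-5/2})$, by \eqref{eq:var} and \eqref{eq:cancel}. Since $m$
is binomial,
\[
   Eu^k=p^k+k(k-1)p^{k-1}(1-p)\,n^{-2}+O(n^{-3}).
\]
Comparing the terms of order $n^{-2}$ shows that $\Pi(p)=-k(k-1)p^{k-1}(1-p)$. Thus
$\Theta(p)=0$ for all $p\in(0,1)$.

Now let $G=G_n^*\sim\ER(n,p_n)$, with $p_n=(1-\varepsilon_n)p$. By \eqref{eq:var} and
\eqref{eq:AZ} we have $t(F,G)=p_n^{e(F)}+O_P(n^{-1})$ for each $F$, so that
$\Theta=O_P(n^{-1})$. By \eqref{eq:cancel}, $n^{3/2}(w-u^2)$ converges in distribution to
$N(0,2p^2(1-p)^2)$. Therefore \eqref{eq:mhat} gives $\hat m-m=O_P(n^{-1/2})$, and with
probability tending to one the integer nearest to $\hat m$ is $m$. It follows that
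\begin{equation}\label{eq:equiv}
   T(G_n^*)=\frac{n^{3/2}(w-u^2)}{\sqrt2\,u(1-u)}+o_P(1),
\end{equation}
which proves (a).

\smallskip
(b) Let $G=G_n^*$ and $p:=t(K_2,W)\in(0,1)$. As $m$ is an integer and $\hat p\to p$ in
probability, it suffices to show that
\begin{equation}\label{eq:goal}
   \bP\bigl(\dist(\hat m-m,\bZ)\le Cn^{-1/2}\bigr)\to0\qquad\text{for every }C>0.
\end{equation}
Put $p_{ij}=(1-\varepsilon_n)W(U_i,U_j)$ and $y_{ij}=1_{\{i,j\}}-p_{ij}$. Given
$U=(U_1,\dots,U_n)$, the variables $y_{ij}$, $i<j$, are independent and centered.

\emph{Suppose first that $W$ is regular.} Let $D=W-p$ and
$K(x,y)=\int D(x,z)D(z,y)\,dz$, and abbreviate their values at $(U_i,U_j)$ to $D_{ij}$ and
$K_{ij}$. Both kernels integrate to $0$ in each variable. Also $K\ne0$, as it is the
kernel of the square of a non-zero self-adjoint operator. We center the $Z$-variables at
$p_n=(1-\varepsilon_n)p$ and insert $1_{\{i,j\}}-p_n=(1-\varepsilon_n)D_{ij}+y_{ij}$. Then
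\[
   Z_{P_3}-(1-\varepsilon_n)^2(n-2)\sum_{i\ne l}K_{il}
\]
is a sum over distinct $i,j,l$ of bounded multiples of
$D_{ij}D_{jl}-K_{il}$, $y_{ij}D_{jl}$ and $y_{ij}y_{jl}$. Each such term vanishes when all
variables that involve any one of its three indices are integrated out. Terms with
different index sets are thus orthogonal, and the sum is $O_P(n^{3/2})$. In the same way
$Z_{K_2}=O_P(n)$. Now \eqref{eq:cancel} gives
\[
   n(w-u^2)=\frac{(1-\varepsilon_n)^2}{n-1}\sum_{i\ne l}K(U_i,U_l)+o_P(1).
\]
By the limit theorem for degenerate $U$-statistics \cite[Section~5.5.2]{Serfling} this
converges in distribution to $\sum_j\lambda_j(\xi_j^2-1)$, where the $\lambda_j$ are the
eigenvalues of $K$ and the $\xi_j$ are independent standard normal variables. Some
$\lambda_j$ is non-zero, so the limit has no atoms. Since $u$ and $\Theta$ converge in
probability to constants, \eqref{eq:mhat} shows that $\hat m-m$ also has a limit
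distribution without atoms. This implies \eqref{eq:goal}.

\emph{Suppose next that $W$ is not regular}, so that $t(P_3,W)=\int d(x)^2\,dx>p^2$. We
condition on $U$ and denote conditional means by bars. Changing one edge changes $t(F,G)$
by $O(n^{-2})$. By the Efron--Stein inequality, each density therefore differs from its
conditional mean by $O_P(n^{-1})$. Thus $\Theta$ is a function of $U$ up to an error
$O_P(n^{-1})$. With $c_n:=\bar u+\bar w/\bar u$, Taylor's formula gives
\[
  \Psi=\frac{\bar w}{\bar u}-\bar u
       +\frac{(w-\bar w)-c_n(u-\bar u)}{\bar u}+O_P(n^{-2}).
\]
Further, with $d_{ij}:=(n-2)^{-1}\sum_{l\ne i,j}(p_{il}+p_{jl})$,
\[
  u-\bar u=\frac2{(n)_2}\sum_{i<j}y_{ij},\qquad
  w-\bar w=\frac2{(n)_2}\sum_{i<j}d_{ij}y_{ij}
           +\frac1{(n)_3}\sum_{i,j,l\text{ distinct}}y_{ij}y_{jl},
\]
and the last term is $O_P(n^{-3/2})$ by orthogonality. Inserting this into
\eqref{eq:mhat} we obtain
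\begin{equation}\label{eq:lin}
  \hat m-m=B_n-\Lambda_n+O_P(n^{-1/2}),\qquad
  \Lambda_n:=\frac{2(k-1)}{\bar u\,(n-1)}\sum_{i<j}(d_{ij}-c_n)\,y_{ij},
\end{equation}
where $B_n$ is a function of $U$.

Let $s_n^2$ be the conditional variance of $\Lambda_n$, and put
\begin{equation}\label{eq:Delta}
   \Delta(x,y):=d(x)+d(y)-p-t(P_3,W)/p .
\end{equation}
By Hoeffding's inequality, $\max_{i<j}|d_{ij}-c_n-\Delta(U_i,U_j)|\to0$ in probability.
The law of large numbers for $U$-statistics, together with $1-p_{ij}\ge\varepsilon_n$ for
the second formula, now yields
\[
  s_n^2=\frac{2(k-1)^2}{p^2}\iint\Delta^2\,W(1-W)+o_P(1),\qquad
  s_n^2\ge\varepsilon_n\Bigl(\frac{2(k-1)^2}{p^2}\iint\Delta^2\,W+o_P(1)\Bigr).
\]
The key observation is that
\[
   \iint\Delta\,W=2t(P_3,W)-p^2-t(P_3,W)=t(P_3,W)-p^2>0 .
\]
Hence $\iint\Delta^2W>0$, and if $W<1$ then also $\iint\Delta^2W(1-W)>0$. So under either
of the assumptions $W<1$ and $n\varepsilon_n\to\infty$ we have $\sqrt n\,s_n\to\infty$ in
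probability.

With probability tending to one, $\bar u\ge p/2$. The summands of $\Lambda_n$ are then
$O(n^{-1})$ and $s_n=O(1)$. By the Berry--Esseen theorem, the conditional probability that
$\Lambda_n$ lies in a given interval of length $2Cn^{-1/2}$ is $O(1/(\sqrt n\,s_n))$,
uniformly in the position of the interval. We apply this to the at most $2N+3$ intervals
centered at points of $B_n+\bZ$ that meet $[-N,N]$, and Chebyshev's inequality to the event
$|\Lambda_n|>N$. This gives
\[
  \bP\bigl(\dist(B_n-\Lambda_n,\bZ)\le Cn^{-1/2}\,\big|\,U\bigr)
     =O\Bigl(\frac{N}{\sqrt n\,s_n}+\frac1{N^2}\Bigr).
\]
Letting $n\to\infty$ and then $N\to\infty$ we see that the unconditional probability tends
to $0$. As $C$ is arbitrary, the remainder in \eqref{eq:lin} can be absorbed, and
\eqref{eq:goal} follows.
\end{proof}

\begin{remark}[Local power]
Let $\varepsilon_n=0$. The main term in \eqref{eq:equiv} is the statistic $T_{1,n}$
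of~\cite{Gr}, which uses the counts of both $K_2$ and $P_3$. Convergence in probability is
preserved under contiguity. Against contiguous alternatives the matching test therefore
has the same asymptotic power as the two-sided test based on $T_{1,n}$, for every
$k\ge2$. \brend
\end{remark}

\section{A parametric family}\label{sec:family}

For the lower bound we use the block graphons
\[
   W_{\gamma,q}:=q\cdot1_{[0,\gamma]^2},\qquad 0<\gamma<1,\quad 0<q<1 .
\]
They are non-constant and smaller than $1$. Fix $H$, write $v=v(H)$, $e=e(H)$ and
$r=\rho(H)$, and let $\cC$ be as in Section~\ref{subsec:llt}. The density of $H$ in
$W_{\gamma,q}$ equals its density in the constant graphon $\gamma^{v/e}q$. We will show
that, unless $H$ is one of the matchings in Theorem~\ref{thm:class}, the fine structure of
the count cannot separate the two models either.

We first need two polynomial representations of $X_H$. Lemma~\ref{lem:alg} with $p=0$ gives
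$X_H=f(X)$, where $f$ has rational coefficients and does not depend on $n$. A subgraph of
$H$ of rank $r$ contains all vertices of $H$. By part (a) of the lemma, the variables of
rank $r$ thus enter $f$ linearly, with constant coefficients. Let $F^*$ be the last
element of $\cC$ of rank $r$ with $\kappa(H,F^*)\ne0$. Then
\begin{equation}\label{eq:f}
   f(x)=\kappa\,x_{F^*}+f_0(x),\qquad \kappa:=\kappa(H,F^*)\,\aut(F^*)/\aut(H)\ne0,
\end{equation}
where $f_0$ involves only coordinates that precede $F^*$. Secondly, inserting
Lemma~\ref{lem:alg} into \eqref{eq:AZ} gives a polynomial $g_{n,p}$ with
$X_H=g_{n,p}(Y)$.

Replacing $Y$ by a normal vector leads to the Gaussian model
\[
   \Gamma_{n,p}:=g_{n,p}\bigl((\sigma_F\xi_F)_{F\in\cC}\bigr),
\]
where the $\xi_F$ are independent and standard normal. To compare it with $X_H$ we have to
round it. Rounding to the nearest integer would not be accurate: for example, the count of
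$P_4+K_2$ is even with limiting probability $3/4$, see \cite[Theorem~24]{DR}. We write
$[z]_R$ for the point of $R+\kappa\bZ$ nearest to $z\in\bR$; ties will have probability
zero.

\begin{proposition}\label{prop:smooth}
Suppose that $H\ne M_k$ for all $k\ge2$. There is a random variable $R$, independent of
$(\xi_F)$ and with a distribution that depends only on $H$, such that the following holds.
If $G_n\sim\ER(n,p)$, where $p=p_n$ stays in a compact subset of $(0,1)$, then
\[
   X_H(G_n)\ \bowtie\ [\Gamma_{n,p}]_R .
\]
If $H$ is connected or has a component with at least four vertices, then $\bowtie$ can be
replaced by $\approx$.
\end{proposition}

\begin{proof}
By \eqref{eq:llt}, $Y$ behaves like a normal vector whose coordinates have been rounded.
We remove the rounding errors one rank at a time, hiding those of rank $j$ behind the
fluctuations of a coordinate of rank $j+1$.

\emph{Step 1: The influence of each coordinate.} For $1\le j\le r$ let $\nu_j$ be the least
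number of vertices of a subgraph of $H$ with rank at least $j$. If the components of $H$
have $\ell_1\ge\ell_2\ge\cdots$ vertices, then
\[
   \nu_j=j+\min\{c:\ (\ell_1-1)+\dots+(\ell_c-1)\ge j\}.
\]
In particular $\nu_1=2$, $\nu_r=v$ and $\nu_{j+1}-\nu_j\in\{1,2\}$, and $\nu_j=j+1$ for
$j<\ell_1$.

Fix $B>0$ and consider the vectors $y$ with $|y_F|\le Bn^{v(F)/2}$ for all $F\in\cC$. We
claim that, uniformly in these $y$ and in $p$,
\begin{equation}\label{eq:deriv}
   \frac{\partial g_{n,p}}{\partial y_F}(y)=n^{v-\nu_j}\bigl(a_F(p)+O(n^{-1/2})\bigr)
   \qquad\text{if }\rho(F)=j,
\end{equation}
where
\[
   a_F(p):=\frac{\aut(F)}{\aut(H)}
      \sum_{S\subset E(H):\ v(S)=\nu_j,\ \rho(S)=j}p^{e-e(S)}\kappa(S,F).
\]
Indeed, take a set $S$ in \eqref{eq:AZ} and a monomial of $Z_S$ with $F_1=F$. In
Lemma~\ref{lem:alg}(a) we have $v(F_l)=\rho(F_l)+1\le v(S_l)$. Differentiating the first
factor therefore leaves a term of order at most $n^{\beta}$, with
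\[
   \beta=v-v(S)+s+\frac12\sum_{l>1}v(F_l)\ \le\ v-\frac{v(S)+v(S_1)}2 .
\]
Since $v(S)\ge v(S_1)\ge\nu_j$, we get $\beta\le v-\nu_j-1/2$ unless
$v(S)=v(S_1)=\nu_j$. In that case $s=0$, $b=1$ and $\rho(S)=j$. This proves
\eqref{eq:deriv}.

All sets $S$ in the definition of $a_F(p)$ have $\nu_j-j$ components, and there is at least
one such set. By Lemma~\ref{lem:alg}(b) there is no cancellation in the sum. Hence for each
$j$ we can choose a graph $F_j^*\in\cC$ of rank $j$ with $a_{F_j^*}(p)\ne0$ for all
$p\in(0,1)$. For $j=r$ we take $F_r^*=F^*$. As $e(F^*)=e$, only $S=H$ contributes here,
and $a_{F^*}(p)=\kappa$.

\emph{Step 2: A rounded normal vector.} Let $L$ be a common denominator of the
coefficients of $f_0/\kappa$. Put $L_{F^*}=1$, and $L_F=L$ for $F\ne F^*$. Let $\zeta_F$
be uniform on $\{0,\dots,L_F-1\}$, with all $\zeta_F$ and $\xi_F$ independent; the same
variables are used for every $n$. Following the order of $\cC$, define $\tilde X_F$ as the
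point of $\zeta_F+L_F\bZ$ nearest to $h_F(\tilde X)+\sigma_F\xi_F$, and put
$\tilde Y_F=\tilde X_F-h_F(\tilde X)$. Then $|\tilde Y_F-\sigma_F\xi_F|\le L$, and for
$x\in\bZ^{\cC}$,
\[
  \bP(\tilde X=x)=\prod_{F\in\cC}\frac1{L_F}\,
      \bP\Bigl(\bigl|\sigma_F\xi_F-x_F+h_F(x)\bigr|\le\frac{L_F}2\Bigr).
\]
Since all $\sigma_F\to\infty$, \eqref{eq:llt} shows that $\bP(X=x)/\bP(\tilde X=x)\to1$
uniformly on the set where $|x_F-h_F(x)|\le B\sigma_F$ for all $F$. For large $B$ this set
contains $\tilde X$ with probability close to $1$. Hence $X\approx\tilde X$ and
$X_H\approx f(\tilde X)$. Moreover, with probability tending to one $\tilde X$ is the count
vector of some graph on $[n]$, and then $f(\tilde X)=g_{n,p}(\tilde Y)$.

Let $R:=f_0(\zeta)$. The choice of $L$ gives $f_0(\tilde X)\in R+\kappa\bZ$. So by
\eqref{eq:f},
\begin{equation}\label{eq:top}
   f(\tilde X)=[\Gamma^{(r)}]_R,\qquad\text{where}\quad
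   \Gamma^{(r)}:=f_0(\tilde X)+\kappa\bigl(h_{F^*}(\tilde X)+\sigma_{F^*}\xi_{F^*}\bigr).
\end{equation}
For $0\le j<r$ let $\Gamma^{(j)}$ be the value of $g_{n,p}$ at the vector with coordinates
$\tilde Y_F$ for $\rho(F)\le j$ and $\sigma_F\xi_F$ for $\rho(F)>j$. Thus
$\Gamma^{(0)}=\Gamma_{n,p}$. By \eqref{eq:deriv} and the mean value theorem,
\begin{equation}\label{eq:diff}
   \Gamma^{(j)}-\Gamma^{(j-1)}=O_P(n^{v-\nu_j}),\qquad 1\le j\le r.
\end{equation}
For $j=r$ we have also used $\Gamma^{(r)}=g_{n,p}(\tilde Y)+O_P(1)$ and $\nu_r=v$.

\emph{Step 3: Removing the errors of rank $j$.} Fix $1\le j\le r$ and let
$i=\min\{j+1,r\}$. Let $\xi=\xi_{F_i^*}$, and let $\omega$ consist of $\zeta$ and all the
other $\xi_F$. Put
\[
   \tau_n:=a_{F_i^*}(p)\,n^{v-\nu_i}\sigma_{F_i^*},
\]
which is of exact order $n^{v-\nu_i+(i+1)/2}$. The variables $\tilde X_F$ and $\tilde Y_F$
with $F$ preceding $F_i^*$ are functions of $\omega$. So for fixed $\omega$ we can write
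$\Gamma^{(j)}=b_n+\tau_n\phi_n(\xi)$, with $b_n=b_n(\omega)$ and a polynomial $\phi_n$
such that $\phi_n(0)=0$ and $\phi_n'\to1$ locally uniformly. This follows from
\eqref{eq:deriv} if $j<r$, and from \eqref{eq:top} and $a_{F^*}=\kappa$ if $j=r$. By
\eqref{eq:deriv}, $\Gamma^{(j-1)}$ has a representation of the same form, with the same
$\tau_n$ and an intercept $b_n'$. From (F1) and dominated convergence,
\[
  (\omega,\Gamma^{(j)})\approx(\omega,b_n+\tau_n\xi),\qquad
  (\omega,\Gamma^{(j-1)})\approx(\omega,b_n'+\tau_n\xi).
\]
By \eqref{eq:diff},
\[
   \frac{b_n-b_n'}{\tau_n}=O_P(n^{\theta_j})+o_P(1),\qquad
   \theta_j:=\nu_i-\nu_j-\frac{i+1}2 .
\]
As $R$ is a function of $\omega$, (F2) gives
$[\Gamma^{(j)}]_R\bowtie[\Gamma^{(j-1)}]_R$ if $\theta_j\le0$, and the same with $\approx$
if $\theta_j<0$.

It remains to check the exponents. Clearly $\theta_r<0$. For $j<r$ we have
\[
   \theta_j=\nu_{j+1}-\nu_j-\frac{j+2}{2},
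\]
which is negative if $j\ge3$ or if $\nu_{j+1}-\nu_j=1$, and is at most $0$ if $j=2$. If
$r\ge2$, then the assumption on $H$ means that $\ell_1\ge3$, so that $\nu_2-\nu_1=1$. Thus
all $\theta_j\le0$. If $H$ is connected or $\ell_1\ge4$, then all $\theta_j<0$. Chaining
the comparisons for $j=r,\dots,1$ completes the proof.
\end{proof}

\begin{remark}[The exceptional case]
For $H=M_k$, $k\ge2$, we have $\nu_1=2$ and $\nu_2=4$, so that $\theta_1=1/2$. This is the
only step of the proof that fails. The fluctuations of rank two are too small, by a factor
$\sqrt n$, to hide the integrality of the number of edges. The same factor appears
in~\eqref{eq:T}. \brend
\end{remark}

\begin{theorem}\label{thm:lower}
Suppose that $H\ne M_k$ for all $k\ge2$. Let $0<\gamma<1$ and $0<q_1<q_2<1$, and let
$\varepsilon_n\to0$, where $\varepsilon_n=0$ is allowed. Then every test $(\psi_n)$ based
on $X_H(G_n^*)$ with asymptotic level $\alpha<1$ satisfies
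\begin{equation}\label{eq:avg}
   \limsup_{n\to\infty}\ \frac1{q_2-q_1}\int_{q_1}^{q_2}
        E_{W_{\gamma,q}}\,\psi_n\bigl(X_H(G_n^*)\bigr)\,dq\ <\ 1 .
\end{equation}
In particular, it fails to be consistent against $W_{\gamma,q}$ for some $q\in[q_1,q_2]$.
If $H$ is connected or has a component with at least four vertices, then the left side of
\eqref{eq:avg} is at most $\alpha$.
\end{theorem}

\begin{proof}
Let $q$ be uniform on $[q_1,q_2]$. Let $V_n$ and $V_n^0$ be the values of $X_H(G_n^*)$
when, given $q$, the graphon is $W_{\gamma,q}$ and the constant $\gamma^{v/e}q$,
respectively. Put $n_\gamma=\#\{i\le n:U_i\le\gamma\}$, so that $n_\gamma/n\to\gamma$
almost surely. As $H$ has no isolated vertices, $V_n$ is conditionally distributed as the
count of $H$ in $\ER(n_\gamma,(1-\varepsilon_n)q)$.

Proposition~\ref{prop:smooth} holds for every sequence $(p_n)$ in a given compact subset of
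$(0,1)$, and hence uniformly on this set. For the relation $\bowtie$ this means that for
each $\eta>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, all $p$ in the set
and all measurable $0\le\psi\le1$,
\[
   E\psi(X_H)\le\eta+C\,E\psi\bigl([\Gamma_{n,p}]_R\bigr),
\]
and likewise with the two variables interchanged. These bounds pass to mixtures, as do
bounds on the total variation distance. Taking $q$, $(U_i)$, $(\xi_F)$ and $R$ independent,
we conclude that
\begin{equation}\label{eq:mix}
  V_n\bowtie\bigl[\Gamma_{n_\gamma,(1-\varepsilon_n)q}\bigr]_R,\qquad
  V_n^0\bowtie\bigl[\Gamma_{n,(1-\varepsilon_n)\gamma^{v/e}q}\bigr]_R,
\end{equation}
with $\approx$ in place of $\bowtie$ under the additional assumption on $H$.

Now fix the values of the $\xi_F$. In \eqref{eq:AZ} the set $S=\emptyset$ contributes
$(n)_vp^e/\aut(H)$ to $\Gamma_{n,p}$. By Lemma~\ref{lem:alg}(a), every other set $S$
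contributes finitely many terms, each the product of a fixed smooth function of
$p\in(0,1)$ and a factor $O(n^{v-v(S)/2})$ that does not depend on $p$. Thus
$n^{-v}\Gamma_{n,p}\to p^e/\aut(H)$, locally uniformly in $p$ and together with the first
derivative.

Consequently, for almost all values of $(\xi_F)$ and $(U_i)$, both $\Gamma$-variables in
\eqref{eq:mix}, divided by $n^v$ and regarded as functions of $q$, converge in this sense
to the same function $\gamma^vq^e/\aut(H)$. By (F1) and dominated convergence, the total
variation distance of their distributions tends to $0$. Rounding with the independent
variable $R$ preserves this. Hence $V_n\bowtie V_n^0$, and $V_n\approx V_n^0$ under the
additional assumption.

By Fatou's lemma, $\liminf_nE(1-\psi_n(V_n^0))\ge1-\alpha>0$. By contiguity,
$E(1-\psi_n(V_n))$ cannot tend to $0$ along any subsequence, which is \eqref{eq:avg}.
Consistency for all $q\in[q_1,q_2]$ would contradict this by dominated convergence.
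Finally, if $V_n\approx V_n^0$ then $\limsup_nE\psi_n(V_n)\le\alpha$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

A characterization of the constant graphons needs at least two subgraph densities. A
consistent test, in the sense of Theorem~\ref{thm:class}, needs only one subgraph count,
and the subgraph must then be a matching. The test is best seen as an extremal example. It
relies on the exact value of the count, and a relative error of order $n^{-2}$ can change
its decision.

We have not decided whether thinning can be omitted from Theorem~\ref{thm:class}(iii). By
Theorem~\ref{thm:lower} this question concerns matchings only. The proof of
Theorem~\ref{thm:test} shows that a non-constant graphon that escapes the unthinned test
would have to be irregular, and to take only the values $0$ and $1$ wherever the function
$\Delta$ from \eqref{eq:Delta} is non-zero. For such graphons the edge noise in
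\eqref{eq:lin} vanishes in the limit, and the answer may depend on arithmetic properties
of $W$.

The lower bound uses alternatives that vanish on part of the unit square, because this
reduces them to Erd\H{o}s-R\'enyi graphs. An analogue of \eqref{eq:llt} for general block
models would be the natural tool for strictly positive alternatives. One may also ask which
single counts support consistent tests when the counted subgraphs are induced, or when the
data are permutations and the counts refer to patterns.

\end{document}
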